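\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PK}{{\rm PK}}
\newcommand{\PKr}{{\rm PK}^{(r)}}
\newcommand{\PD}{{\rm PD}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\rmi}{{\rm i}}
\newcommand{\bfn}{{\bf n}}
\newcommand{\bfm}{{\bf m}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}

\begin{document}
\title{A Classification of the Generalised Poisson-Kingman Families\\ with a Neutral Binary Genealogy}
\author{Claude}
\date{Autonomous unpublished manuscript}
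\maketitle

\begin{abstract}
The laws $\PKr(\rho)$, obtained by normalising a negative binomial process with L\'evy density $\rho$, have been proposed as models for samples of alleles. We show that they have a neutral binary genealogy for all $r>0$ if and only if $\rho$ is completely monotone. The genealogy can then be taken to be Kingman's coalescent with a random population history. A growing history can be chosen for all $r$ exactly when $x\rho(x)$ is completely monotone, and a declining one exactly when $x\rho(x)$ is an exponentially tilted Bernstein function. Under regular variation the same criteria hold for a single $r$, outside an explicit class of nearly stable densities, and for a single Poisson-Kingman law of positive index. For any single law a binary genealogy forces $\rho$ to be analytic, so the model $\PD_\alpha^{(r)}$ has none. The classification rests on determinantal inequalities obeyed by every neutral binary genealogy. We also prove that, given the number of alleles, monotone growth makes a sample stochastically less even than under Ewens' formula, and monotone decline makes it more even.

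\smallskip\noindent{\small{\bf Keywords:} Poisson-Kingman partition; negative binomial process; Kingman's coalescent; variable population size; infinitely many alleles; total positivity.}
\end{abstract}

\section{Introduction}

\cite{GMS2024} extended the posterior analysis of \cite{JLP2009} from the Poisson-Kingman laws $\PK(\rho)$ to the laws $\PKr(\rho)$ built from negative binomial processes. Their intended application was to trees and coalescents for samples of genes, above all for the model $\PD_\alpha^{(r)}$. They wrote down a backward recursion in which either two lineages of one type merge or a singleton is lost by mutation, and left open its coalescent structure and biological meaning. Behind this lies an existence question. Ewens' formula describes neutral mutations on Kingman's coalescent. For which $\rho$ do the more general sampling formulae describe neutral mutations on a binary genealogy?

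Earlier work mostly starts from the genealogy. \cite{GT1994} developed sampling theory for a population of varying size, and \cite{GL2005} extended Ewens' formula to that case by following the levels of the tree at which alleles arise. \cite{S2010} showed that growth can give an allele frequency spectrum with power law asymptotics. \cite{RBRS2018} studied which expected site frequency spectra are attainable by varying the size. For time-homogeneous coalescents with multiple mergers, \cite{DGP2007} characterised the allelic partitions through Markov chains, and \cite{AMO2026} studied when they have Gibbs form. \cite{GRSZ} found a death process dual to the two-parameter Poisson-Dirichlet diffusion, whose drift is not that of neutral mutation.

In the present paper we start from the sampling formula. For the family $\PKr(\rho)$, $r>0$, we obtain the following necessary and sufficient conditions (Theorem \ref{main}).
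\begin{center}
\begin{tabular}{ll}
\hline
Every law in the family comes from & if and only if\\
\hline
a neutral binary genealogy & $\rho$ is completely monotone\\
Kingman's coalescent, with some history & $\rho$ is completely monotone\\
Kingman's coalescent, with growth & $x\rho(x)$ is completely monotone\\
Kingman's coalescent, with decline & $e^{bx}x\rho(x)$ is Bernstein for some $b>0$\\
\hline
\end{tabular}
\end{center}
Histories are random, and may include instantaneous bottlenecks and epochs of infinite size. Multiple mergers are not considered. Theorem \ref{single} gives the same criteria for a single law under regular variation, with exceptions which we specify. Theorem \ref{analytic} shows that $\PD_\alpha^{(r)}$ has no neutral binary genealogy for any $\alpha$ and $r$.

Sufficiency uses the relation between Feller's branching diffusion and genetic drift due to \cite{Shiga1990} and \cite{Perkins1992}. The main work is in necessity, where every possible history has to be excluded. For this we prove sampling inequalities which hold whatever the history may be. These are in Section \ref{ineq}, the classification is in Section \ref{class}, and an exact algorithm for drawing the tree of an observed sample is in Section \ref{trees}. Proofs are collected in the Appendix.

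\subsection{The setup}

Throughout, $\rho\ge0$ is a measurable function on $(0,\infty)$ with
\begin{equation}\label{cond}
\int_0^\infty\rho(x)\rmd x=\infty,\qquad \int_0^\infty\min(1,x)\rho(x)\rmd x<\infty.
\end{equation}
Densities which agree almost everywhere are identified. Given a variable $W>0$, take a Poisson process with intensity $W\rho$ and divide its ranked points by their sum. The resulting frequencies $(P_i)$ have law $\PK(\rho)$ when $W=1$, and law $\PKr(\rho)$ when $W$ is Gamma$(r,1)$. Put
\[
\phi(v)=\int_0^\infty(1-e^{-vx})\rho(x)\rmd x,\qquad \psi(v)=1+\phi(v),\qquad
\pi_j(v)=\int_0^\infty x^je^{-vx}\rho(x)\rmd x.
\]
A sample of $n$ genes is partitioned by allele. The exchangeable partition probability function (EPPF) $p(\bfn)$ is the probability of a specified partition of $[n]=\{1,\dots,n\}$ with block sizes $\bfn=(n_1,\dots,n_k)$. By \cite{P2003} and \cite{GMS2024},
\begin{equation}\label{eppf}
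p(\bfn)=\int_0^\infty\frac{v^{n-1}}{\Gamma(n)}w_k(v)\prod_{i=1}^k\pi_{n_i}(v)\,\rmd v,
\qquad w_k(v)=\EE\big(W^ke^{-W\phi(v)}\big).
\end{equation}
Thus $w_k=e^{-\phi}$ for $\PK(\rho)$, and $w_k=\psi^{-r-k}\Gamma(r+k)/\Gamma(r)$ for $\PKr(\rho)$. The standard examples, with $0<\alpha<1$ and $\theta>0$, are
\[
\rho_\alpha(x)=\frac{\alpha x^{-1-\alpha}}{\Gamma(1-\alpha)},\quad
\rho_G(x)=e^{-x}\rho_\alpha(x),\quad
\rho_\theta(x)=\frac{\theta e^{-x}}{x},\quad
\rho_R(x)=\alpha x^{-1-\alpha}{\bf 1}_{x\le1}.
\]
Here $\PKr(\rho_G)$ is the Poisson-Dirichlet law $\PD(\alpha,\alpha r)$, and $\PKr(\rho_R)=\PD_\alpha^{(r)}$.

A function on $(0,\infty)$ is \emph{completely monotone} if it is the Laplace transform of a positive measure on $[0,\infty)$. It is a \emph{Bernstein function} if it is nonnegative and has a completely monotone derivative. Complete monotonicity of $\rho$ defines Bondesson's class, and that of $x\rho(x)$ defines Thorin's class; see \cite{SSV2012}.

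\subsection{Binary genealogies and population histories}

Follow the lineages of $n$ labelled genes back in time. At \emph{level} $j=n,\dots,1$ there are $j$ lineages, and one of two events occurs. Either two lineages merge, or one is removed by a mutation and its descendants in the sample form an allele. The event at level 1 is always a removal. We call the whole sequence of choices a \emph{path}, and write $M\subset[n]$ for its set of mutation levels. The number of alleles is $K_n=|M|$.

\begin{definition}\label{dbin}
A random path is \emph{neutral} if, given $M$, the merging pairs and the removed lineages are chosen uniformly. An EPPF has a \emph{binary genealogy} if, for each $n$, it gives the law of the partition made by some neutral path.
\end{definition}

The law of $M$ is arbitrary here. No Markov property, time scale or consistency in $n$ is asked of the paths. The usual model of population genetics is much more special.

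\begin{definition}\label{dhist}
A \emph{history} is a nondecreasing function $\Theta:[0,\infty)\to[0,\infty]$ with $\Theta(0)=0$; its values at points of discontinuity are ignored. Given $\Theta$, each pair of lineages merges at rate 1 and each lineage mutates with intensity $\rmd\Theta(t)/2$. All lineages are removed once $\Theta$ is infinite. An EPPF is \emph{generated by} a random history if it is the average over $\Theta$ of the EPPF of the resulting allelic partition. A history is \emph{growing} if $\Theta(t)=\int_0^t\theta(u)\rmd u$ with $\theta$ nonincreasing, and \emph{declining} if this holds with $\theta$ nondecreasing and valued in $[0,\infty]$.
\end{definition}

Time $t$ runs backwards in coalescent units. If the mutation rate per generation is constant, then $\theta(t)$ is proportional to the population size. Jumps of $\Theta$ represent epochs of infinite size, and flat stretches represent instantaneous bottlenecks. A constant $\theta$ gives Ewens' formula. Any EPPF generated by a random history has a binary genealogy: order simultaneous mutations at random, and remove the last lineage if it never mutates.

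\section{Sampling Inequalities for Neutral Genealogies}\label{ineq}

In this section $p$ is any EPPF. For $\sigma\in\{0,1\}$ put
\[
q_\sigma(\bfn)=p(\bfn)\Big/\prod_{i=1}^k(n_i-\sigma)!\,.
\]
Take $d\ge1$, integers $0\le c_1<\dots<c_d$ and $0\le c'_1<\dots<c'_d$, and a list $\bfm$ of further block sizes, possibly empty. Summing over the permutations $\tau$ of $[d]$, define
\begin{equation}\label{D}
D_\sigma=\sum_\tau{\rm sgn}(\tau)\,
q_\sigma\big(c_1+c'_{\tau(1)}+1,\dots,c_d+c'_{\tau(d)}+1,\bfm\big).
\end{equation}
All terms have the same sample size and the same number of alleles.

\begin{theorem}\label{det}
For every such choice:
\begin{enumerate}[\rm(i)]
\item if $p$ has a binary genealogy, then $D_0\ge0$;
\item if $p$ is generated by a random growing history, then $D_1\ge0$;
\item if $p$ is generated by a random declining history, then $(-1)^{d-1}D_1\ge0$.
\end{enumerate}
\end{theorem}

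The first nontrivial case concerns four genes. A binary genealogy requires $2p(3,1)\ge3p(2,2)$. Growth requires $p(3,1)\ge2p(2,2)$, and decline requires the reverse.

A second constraint is that the ratio of two allele frequencies must have a very smooth law.

\begin{proposition}\label{fourier}
If $p$ has a binary genealogy and its frequencies $(P_i)$ sum to $1$, then
\[
\Big|\EE\sum_{i\ne j}P_i^{1+\rmi\xi}P_j^{1-\rmi\xi}\Big|\le|\Gamma(2+\rmi\xi)|,\qquad\xi\in\R.
\]
\end{proposition}

Thirdly, we can compare the evenness of samples. For partitions of $n$, write $u\succeq u'$ if for every $l$ the sum of the $l$ largest parts of $u$ is at least that of $u'$. A function is \emph{Schur-convex} if it is nondecreasing in this order.

\begin{theorem}\label{major}
Let $F$ be a Schur-convex function of the allele counts in a sample of size $n$, and suppose $\PP(K_n=k)>0$.
\begin{enumerate}[\rm(i)]
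\item Under a binary genealogy, $\EE(F\mid K_n=k)$ is at least the mean of $F$ for a uniform composition of $n$ into $k$ parts.
\item Under a random growing history, $\EE(F\mid K_n=k)$ is at least its value under Ewens' formula. Under a random declining history it is at most that value.
\end{enumerate}
\end{theorem}

\begin{remark}
Any nondecreasing function of the homozygosity $\sum_i(n_i/n)^2$ is Schur-convex. So the test of \cite{W1978}, used to reject for low homozygosity, keeps its level under every growing history. With critical values taken from (i), it keeps its level under every history. The effect of particular changes of size was studied by \cite{W1986}, and \cite{CL1996} based their bottleneck test on an excess of heterozygosity after a decline. Part (ii) proves the direction of this effect, in the infinitely-many-alleles model, for all monotone histories and all sample sizes.
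\end{remark}

\section{Genealogies for $\PK(\rho)$ and $\PKr(\rho)$}\label{class}

The inequalities of Theorem \ref{det} turn out to be the only obstruction for a negative binomial family. Our main result assumes nothing about $\rho$ beyond \eqref{cond}.

\begin{theorem}\label{main}
{\rm(i)} If $\rho$ is completely monotone, then $\PK(\rho)$ and all the laws $\PKr(\rho)$, $r>0$, are generated by random histories. Conversely, if $\PKr(\rho)$ has a binary genealogy for arbitrarily large $r$, then $\rho$ is completely monotone.

{\rm(ii)} If $x\rho(x)$ is completely monotone, these histories can be chosen growing. Conversely, if $\PKr(\rho)$ is generated by a random growing history for arbitrarily large $r$, then $x\rho(x)$ is completely monotone.

{\rm(iii)} If $e^{bx}x\rho(x)$ is a Bernstein function for some $b>0$, these histories can be chosen declining. Conversely, if $\PKr(\rho)$ is generated by a random declining history for arbitrarily large $r$, then $\rho$ has this form.
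\end{theorem}

Often one law is enough. Call $\rho$ \emph{nearly stable} if, for some $0<\alpha<1$ and $C>0$,
\begin{equation}\label{near}
\rho\le C\rho_\alpha\qquad\text{and}\qquad\int_0^\infty\big(C\rho_\alpha(x)-\rho(x)\big)\rmd x\le1.
\end{equation}

\begin{theorem}\label{single}
Suppose $\psi$ is regularly varying at infinity with index $\alpha\in[0,1]$. Let $p$ be the EPPF of either
\begin{enumerate}[\rm(a)]
\item $\PK(\rho)$, where $\alpha>0$; or
\item $\PKr(\rho)$ for one $r>0$, where $\rho$ is not nearly stable.
\end{enumerate}
Then $p$ has a binary genealogy if and only if $\rho$ is completely monotone. It is generated by a random growing history if and only if $x\rho(x)$ is completely monotone, and by a random declining history if and only if $e^{bx}x\rho(x)$ is a Bernstein function for some $b>0$.
\end{theorem}

There is also a necessary condition which has no exceptions.

\begin{theorem}\label{analytic}
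If $\PK(\rho)$, or $\PKr(\rho)$ for one $r>0$, has a binary genealogy, then $\rho$ is real-analytic on $(0,\infty)$. In particular, $\PD_\alpha^{(r)}$ has no binary genealogy for any $0<\alpha<1$ and $r>0$.
\end{theorem}

The next proposition shows that the restriction in Theorem \ref{single}(b) cannot be dropped, and that Theorem \ref{main}(i) needs unbounded values of $r$.

\begin{proposition}\label{example}
For every $r>0$ there is a nearly stable $\rho$, not completely monotone, such that $\PKr(\rho)$ has a binary genealogy.
\end{proposition}

\begin{remark}
(i) The four standard examples are settled for every $r$. The densities $\rho_\alpha$, $\rho_G$ and $\rho_\theta$ are in Thorin's class, while $\rho_R$ is excluded along with every density of bounded support. The conditions for growth and for decline hold together only when $x\rho(x)$ is both log-convex and log-concave, which is the gamma case.

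(ii) We do not have a criterion for every single law outside Theorem \ref{single}. Nor do we know whether the law in Proposition \ref{example} is generated by a history.
\end{remark}

\section{Constructing Histories and Trees from a Sample}\label{trees}

A completely monotone $\rho$ satisfying \eqref{cond} can be written as
\begin{equation}\label{rep}
\rho(x)=\int_{(0,\infty)}s^{-2}e^{-x/s}\,m(\rmd s)
\end{equation}
for a positive measure $m$, and then
\begin{equation}\label{reppi}
\phi(v)=\int\frac{v\,m(\rmd s)}{1+vs},\qquad
\pi_j(v)=j!\int\frac{s^{j-1}\,m(\rmd s)}{(1+vs)^{j+1}}.
\end{equation}
Call $m$ \emph{regular} if it has a density $\mu$ with the following two properties. First, $\mu$ is bounded on $[\varepsilon,\infty)$ for each $\varepsilon>0$. Second, for some $s_0\in(0,\infty]$, $\mu$ vanishes on $[s_0,\infty)$ and is bounded away from zero on $(0,s]$ for each $s<s_0$. In Thorin's class, $x\rho(x)=\int e^{-bx}U(\rmd b)$, and $\mu(s)=U[0,1/s)$ is regular and nonincreasing.

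For regular $m$ the history is explicit. Given $W$, let $(Z_s)_{s\ge0}$ be the continuous process for which $Y_t=Z_{-t}$, $t\le0$, is the Feller diffusion with immigration
\begin{equation}\label{sde}
\rmd Y_t=\sqrt{2Y_t}\,\rmd B_t+W\mu(-t)\,\rmd t,
\end{equation}
with the entrance law
\begin{equation}\label{lap}
\EE\big(e^{-vZ_s}\mid W\big)=\exp\Big(-W\int_s^\infty\frac{v\mu(a)}{1+v(a-s)}\rmd a\Big).
\end{equation}
Let $\zeta=\inf\{s:Z_s=0\}$, and let $s(t)$ be the inverse of $s\mapsto\int_0^s2Z_u^{-1}\rmd u$ on $[0,\zeta)$. We call $s(t)$ the \emph{age} of an event at time $t$.

\begin{theorem}\label{construct}
Let $m$ be regular. Almost surely $s(t)$ is defined for all $t\ge0$, and the history with
\begin{equation}\label{hist}
\theta(t)=W\mu(s(t))
\end{equation}
generates the EPPF \eqref{eppf}. Given the allelic partition, with block sizes $\bfn$, the path and the ages of its events are drawn exactly as follows.
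\begin{enumerate}[\rm(i)]
\item Draw $V$ with density proportional to the integrand in \eqref{eppf}.
\item Independently for each allele $i$, draw the age $S_i$ of its mutation with density proportional to $\mu(s)s^{n_i-1}(1+Vs)^{-n_i-1}$.
\item For allele $i$, draw $n_i-1$ independent ages in $(0,S_i)$ with density proportional to $(1+Vs)^{-2}$. At each of them merge a uniform pair of the lineages of that allele.
\end{enumerate}
\end{theorem}

\begin{remark}
(i) The variable $V$ is the auxiliary variable of \cite{JLP2009} and \cite{GMS2024}. It thus has a genealogical meaning: given $V$, the trees of the different alleles are independent. Related descriptions of sampled trees of branching processes are in \cite{L2018} and \cite{BG2022}.

(ii) For $\rho_\alpha$ and $\rho_G$ we have $\mu(s)\propto(1/s-b)_+^\alpha$, with $b=0$ and $b=1$ respectively. On the scale $(V+b)s/(1+Vs)$, the mutations lie at independent Beta$(n_i-\alpha,1+\alpha)$ positions and the mergers are uniform below them. So the order of events can be drawn without $V$. It differs from the backward chain of \cite{GMS2024}, which reduces allele $i$ with probability $n_i/n$. For $\bfn=(2,1)$, the probability that the singleton is removed first tends to 1 as $\alpha\uparrow1$.
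\end{remark}

\section{Appendix: Proofs}

We begin with a count of paths, in the manner of \cite{GL2005}. A block of size $j$ can be assembled by an ordered sequence of binary mergers in $j!(j-1)!/2^{j-1}$ ways. A path leading to a specified partition consists of one such sequence for each block, together with an ordered partition $(A_1,\dots,A_k)$ of the levels, where $|A_i|=n_i$. Its mutation levels are the minima of the $A_i$. If each path with mutation set $M$ has probability $\omega(M)$, then
\begin{equation}\label{count}
p(\bfn)=2^{k-n}\prod_{i=1}^kn_i!(n_i-1)!\sum_{(A_1,\dots,A_k)}\omega\big(\{\min A_1,\dots,\min A_k\}\big).
\end{equation}

The same count shows that $n!\,2^{k-n}\prod_i(|A_i|-1)!$ paths have a given unordered partition of the levels. Hence, given $M$, the allele counts are those of the following \emph{urn}. At step $j=1,\dots,n$, add a ball of a new colour if $j\in M$, and otherwise duplicate a uniformly chosen ball. Indeed, the urn produces a partition of the steps with minima $M$ with probability $\prod_i(|A_i|-1)!/\prod_{j\notin M}(j-1)$.

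For a deterministic history with $\theta$ bounded away from $0$ and $\infty$, and $|M|=k$,
\begin{equation}\label{omega}
\omega(M)=2^{n-k}\int_{t_n<\dots<t_1}\ \prod_{j\in M}\theta(t_j)\,Q(\rmd t).
\end{equation}
Here $Q$ is the finite symmetric measure on $(0,\infty)^n$ with density
\[
2^{-n}\exp\Big(-\frac12\int_0^\infty L(u)\big(L(u)-1+\theta(u)\big)\rmd u\Big),\qquad L(u)=\#\{j:t_j>u\}.
\]
It does not depend on $M$.

\begin{lemma}\label{lrep}
An EPPF has a binary genealogy if and only if, for all $k\le n$, there is a positive measure $\Lambda$ on points $(y,t)\in\R^k\times\R^{n-k}$ with distinct coordinates, symmetric in $y$ and symmetric in $t$, such that
\begin{equation}\label{Lam}
q_0(\bfn)=\Lambda\big(t_l<y_{\beta(l)}\text{ for all }l\big)
\end{equation}
whenever $\beta:[n-k]\to[k]$ takes each value $i$ exactly $n_i-1$ times. The measure can be taken finite.
\end{lemma}

\begin{proof}
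Given $\omega$, let $\Lambda$ put mass $2^{k-n}\omega(\{-y_1,\dots,-y_k\})$ on each arrangement $(y,t)$ of $-1,\dots,-n$, where $\omega(M)=0$ if $1\notin M$. Each $(A_1,\dots,A_k)$ corresponds to $\prod_i(n_i-1)!$ arrangements in the event in \eqref{Lam}. So \eqref{count} and \eqref{Lam} agree. Conversely, given $\Lambda$, replace the $j$th largest coordinate by $-j$ and define $\omega(M)$ by the same rule for $M\ni1$. Then \eqref{count} holds, so the weights of all paths sum to 1 and define a neutral path with the required partition.
\end{proof}

\begin{lemma}\label{lclosed}
The EPPF of a history is continuous under convergence of $\Theta$ at points of continuity. The EPPFs generated by random histories form a closed set, as do those generated by random declining histories.
\end{lemma}

\begin{proof}
Condition on a Kingman tree. Its merger times are almost surely continuity points of the limiting $\Theta$. A branch from $s$ to $t$ is free of mutation with probability $e^{-(\Theta(t)-\Theta(s))/2}$, and these probabilities converge for all branches with $\Theta(s)<\infty$. Any other branch is separated from each leaf by a branch whose mutation probability tends to 1. This proves continuity.

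Identify $\Theta$ with the law on $[0,\infty]$ having distribution function $1-e^{-\Theta}$. Histories then form a compact metrisable space. The declining histories are the convex ones, and form a closed subset. The laws on either set are weakly compact, which gives the second statement.
\end{proof}

The inequalities in Theorems \ref{det} and \ref{major} are linear in $p$, once the latter are multiplied by $\PP(K_n=k)$. Truncating $\theta$ to $[\varepsilon,1/\varepsilon]$ preserves monotonicity. So, by Lemma \ref{lclosed}, in proving the statements about monotone histories we may assume that $\theta$ is deterministic and bounded away from $0$ and $\infty$.

\begin{proof}[Proof of Theorem \ref{det}]
Fix $\bfm$ and put $N=\sum_i(c_i+c_i')$. Define a linear functional on homogeneous polynomials of degree $N$ in $z_1,\dots,z_d$ by
\[
\calL(z_1^{e_1}\cdots z_d^{e_d})=q_\sigma(e_1+1,\dots,e_d+1,\bfm).
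\]
Since $q_\sigma$ is symmetric,
\[
d!\,D_\sigma=\calL\big(\det[z_i^{c_j}]\,\det[z_i^{c'_j}]\big).
\]
Each determinant is $\Delta=\prod_{i<j}(z_j-z_i)$ times a Schur polynomial, and Schur polynomials have nonnegative coefficients. It is therefore enough to find the sign of $\calL(\Delta^2z^e)$ for a monomial $z^e$.

(i) In \eqref{Lam}, reserve the coordinates $t_1,\dots,t_N$ for the first $d$ blocks. Let $\Lambda'$ be the restriction of $\Lambda$ to the event concerning the blocks in $\bfm$. For all $i_1,\dots,i_N\in[d]$,
\[
\calL(z_{i_1}\cdots z_{i_N})=\int\prod_{l=1}^N{\bf 1}\{t_l<y_{i_l}\}\,\rmd\Lambda'.
\]
By multilinearity, $\calL$ is evaluated on any product of $N$ linear forms by replacing each $z_i$ in the $l$th form by ${\bf 1}\{t_l<y_i\}$ and integrating. The form $z_j-z_i$ becomes ${\bf 1}\{t_l<y_j\}-{\bf 1}\{t_l<y_i\}$. Whatever $t_l$ is, this is zero or has the sign of $y_j-y_i$. Each such form occurs twice in $\Delta^2z^e$, so the integrand is nonnegative.

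(ii) By \eqref{count}, \eqref{omega} and the symmetry of $Q$, for any partition $(B_i)$ of $[n]$ with block sizes $n_i$,
\begin{equation}\label{q1}
q_1(\bfn)=\int\prod_{i=1}^k\theta\Big(\max_{l\in B_i}t_l\Big)Q(\rmd t).
\end{equation}
Write $\eta_l=\theta(t_l)$. If $\theta$ is nonincreasing, the $i$th factor equals
\[
\min_{l\in B_i}\eta_l=\int_0^\infty\prod_{l\in B_i}{\bf 1}\{\eta_l>y_i\}\,\rmd y_i.
\]
Fix the blocks in $\bfm$ and one member of each of the first $d$ blocks. This leaves $N$ coordinates free, and the argument in (i) applies with the indicators ${\bf 1}\{\eta_l>y_i\}$.

(iii) If $\theta$ is nondecreasing and $\theta\le T$, the $i$th factor in \eqref{q1} equals
\[
\max_{l\in B_i}\eta_l=\int_{[0,T]}\prod_{l\in B_i}{\bf 1}\{\eta_l\le y_i\}\,\big(T\delta_T(\rmd y_i)-\rmd y_i\big).
\]
Proceeding as before, $\calL(\Delta^2z^e)$ is a positive mixture of integrals
\[
I=\int_{[0,T]^d}\Phi(y)\prod_{i=1}^d\big(T\delta_T(\rmd y_i)-\rmd y_i\big),
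\]
where $\Phi$ is a product of indicators of the forms ${\bf 1}\{\eta_l\le y_i\}$ and ${\bf 1}\{y_i\wedge y_j<\eta_l\le y_i\vee y_j\}$. Every pair $i<j$ occurs. So $\Phi$ vanishes when two coordinates are equal, and it does not decrease when the largest coordinate is raised to $T$. We may symmetrise $\Phi$ without losing these properties. Terms with two factors $\delta_T$ vanish, and hence
\[
(-1)^{d-1}I=d\,T\int_{[0,T]^{d-1}}\Phi(y',T)\,\rmd y'-d\int_{\{y_d=\max_iy_i\}}\Phi(y)\,\rmd y\ \ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{fourier}]
Put $z=1+\rmi\xi$ and $\gamma_z(N)=\Gamma(N+z)/\Gamma(N)$. Then
\[
\gamma_z(N+1)=(1+z/N)\gamma_z(N),\qquad|\gamma_z(N)|\le N,\qquad\gamma_z(N)\sim N^z.
\]
Fix $M$ and two colours in the urn, with counts $N$ and $N'$. Once both are present, put $X_\xi=\gamma_z(N)\gamma_{\bar z}(N')$. A duplication at step $j$ multiplies the mean of $X_\xi$ by $1+(z+\bar z)/(j-1)$, which does not depend on $\xi$. When the younger colour first appears its count is 1, so at that step $|X_\xi|\le|\Gamma(2+\rmi\xi)|X_0$. Hence $|\EE X_\xi|\le|\Gamma(2+\rmi\xi)|\,\EE X_0$ after step $n$. Summing over pairs of colours and averaging over $M$, the allele counts $N_i$ satisfy
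\[
\Big|\EE\,n^{-2}\sum_{i\ne j}\gamma_z(N_i)\gamma_{\bar z}(N_j)\Big|\le|\Gamma(2+\rmi\xi)|.
\]
Now realise the counts by sampling from $(P_i)$, with $\gamma_z(0)=0$. Almost surely $(N_i/n)\to(P_i)$ in $\ell^1$, and therefore $(n^{-z}\gamma_z(N_i))\to(P_i^z)$ in $\ell^1$. Bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{major}]
Order the sets $M\ni1$ of size $k$ by comparing their sorted elements coordinatewise. They form a distributive lattice. We first show that $f(M)=\EE(F\mid M)$ is nondecreasing. It suffices to compare a set $M'$ with the set $M$ obtained by moving one mutation from level $j\ge2$ to level $j+1$.

Let both urns have the same counts $u$ after step $j-1$. Two steps later the urn for $M$ has counts $(u+e_I,1)$, where $I$ is a size-biased index and $e_I$ is a unit vector. The urn for $M'$ can be given the same counts with probability $(j-1)/j$, and otherwise has counts $(u,2)$. In both cases the first dominates the second in the order $\succeq$.

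This domination can be maintained. Adding a singleton preserves it. For a duplication, list the balls in each urn by decreasing size of colour and choose the same uniform position in both lists. If the ranked counts satisfy $u\succeq u'$, the ranks of the chosen colours satisfy $i\le i'$. Then $u+e_i\succeq u'+e_i\succeq u'+e_{i'}$ after reordering; the first relation is the majorisation lemma of \cite{ABKU1999}. So $f$ is nondecreasing. The least set is $[k]$, for which the urn gives a uniform composition. This proves (i).

There are $n!\,2^{k-n}\prod_{j\notin M}(j-1)$ paths with mutation set $M$. By \eqref{omega}, given $K_n=k$ and the event times, the law of $M$ is proportional to
\[
\nu(M)\prod_{j\in M}\theta(t_j),\qquad\text{where}\quad\nu(M)\propto\prod_{j\in M,\,j>1}\frac1{j-1}.
\]
The probability $\nu$ is the law under constant $\theta$, and $\nu(M\vee M')\nu(M\wedge M')=\nu(M)\nu(M')$. By the inequality of \cite{FKG1971}, nondecreasing functions are positively correlated under $\nu$. Since $t_j$ decreases in $j$, the product of the $\theta(t_j)$ is nondecreasing in $M$ under growth and nonincreasing under decline. This proves (ii).
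\end{proof}

\begin{proof}[Proof of Theorem \ref{construct}]
Take $W=1$ first. By \eqref{lap} and regularity, $Z_s>0$ almost surely for each $s\in[0,s_0)$, and $\zeta\le s_0$. On the age scale, given $Z$, pairs merge at rate $2/Z_s$ and lineages mutate at rate $\mu(s)/Z_s$. Run this process up to age $\zeta$. The density of a given path, completed at ages $0<s_n<\dots<s_1<s_0$, is
\begin{equation}\label{dens}
2^{n-k}\prod_{j\in M}\mu(s_j)\ \EE\Big[\prod_{j=1}^nZ_{s_j}^{-1}
\exp\Big(-\int_0^{s_1}\frac{L(L-1+\mu)}{Z}\,\rmd s\Big);\ \zeta>s_1\Big],
\end{equation}
where $L(s)=\#\{j:s_j>s\}$.

While $Y>0$, It\^o's formula gives $\rmd\log Y=\sqrt{2/Y}\,\rmd B+(\mu-1)Y^{-1}\rmd t$. Put $s_{n+1}=0$. On $\{\zeta>s_1\}$, the stochastic exponential of $\int L(-t)\sqrt{2/Y_t}\,\rmd B_t$ over $[-s_1,0]$ is therefore
\[
\prod_{j=1}^n\Big(\frac{Z_{s_{j+1}}}{Z_{s_j}}\Big)^j\exp\Big(-\int_0^{s_1}\frac{L(L-1+\mu)}{Z}\,\rmd s\Big).
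\]
This is $Z_0^n$ times the random variable in \eqref{dens}. Apply Girsanov's theorem up to the first time that $Y\le\varepsilon$, and let $\varepsilon\downarrow0$. The drift $\mu$ becomes $\mu+2L$. With this drift $Y$ does not reach zero on $[-s_1,0]$, by comparison of $2Y$ with a squared Bessel process of dimension 4. This is the usual change of dimension for Bessel processes \citep[Chapter XI]{RY1999}.

So the expectation in \eqref{dens} is the mean of $Z_0^{-n}$ when $\mu$ is replaced by $\mu+2L$. By \eqref{lap} and \eqref{reppi}, $Z_0$ then has Laplace transform $e^{-\phi(v)}\prod_j(1+vs_j)^{-2}$. Replacing $\mu$ by $W\mu$ and averaging over $W$, the density of the path in general is
\begin{equation}\label{dens2}
2^{n-k}\prod_{j\in M}\mu(s_j)\int_0^\infty\frac{v^{n-1}}{\Gamma(n)}w_k(v)\prod_{j=1}^n(1+vs_j)^{-2}\,\rmd v.
\end{equation}
For fixed $v$ this factorises over the alleles. For an allele of size $j$, summing over its merger sequences and integrating over its ages gives
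\[
2^{j-1}\cdot\frac{j!(j-1)!}{2^{j-1}}\int_0^\infty\frac{\mu(s)}{(1+vs)^2}\,\frac1{(j-1)!}\Big(\frac{s}{1+vs}\Big)^{j-1}\rmd s=\pi_j(v).
\]
Thus the paths completed before age $\zeta$ give each partition the probability \eqref{eppf}. These probabilities sum to 1, so the path is almost surely completed before age $\zeta$.

For $n=1$ this says that $\int_0^\zeta\mu/Z\,\rmd s=\infty$. The integral is finite near zero and $\mu$ is bounded elsewhere, so $\int_0^\zeta Z^{-1}\rmd s=\infty$. Hence $s(t)$ is defined for all $t$. On the time scale $t$, pairs merge at rate 1 and lineages mutate at rate $W\mu(s(t))/2$, which is \eqref{hist}. Steps (i)--(iii) are read off from \eqref{dens2}.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorems \ref{main} and \ref{single}]
In Thorin's class $\mu$ is regular and nonincreasing, so \eqref{hist} is a growing history.

For general $m$ in \eqref{rep}, choose regular $m_l$ such that the finite measures $m_l(\rmd s)/(1+s)$ converge weakly to $m(\rmd s)/(1+s)$. By \eqref{reppi} the integrands in \eqref{eppf} converge. Fatou's lemma gives $\liminf_lp_l\ge p$, and since all of these are probabilities on a finite set for each $n$, $p_l\to p$. Now apply Theorem \ref{construct} and Lemma \ref{lclosed}.

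Finally, suppose $f(x)=e^{bx}x\rho(x)$ is a Bernstein function. Its L\'evy-Khintchine representation gives $f(x)/x=c+\int_0^\infty e^{-ux}h(u)\rmd u$, with $c\ge0$ and $h\ge0$ nonincreasing. So $m$ has the nondecreasing density $h(1/s-b)$ on $(0,1/b)$, and possibly an atom at $1/b$. Truncate this density above at $l$, add $1/l$, and spread the atom uniformly over $(1/b-1/l,1/b)$. The resulting $m_l$ are regular, with nondecreasing densities on $(0,1/b)$. Their histories \eqref{hist} are declining, and Lemma \ref{lclosed} applies again.
\end{proof}

For necessity we use the following notation. Take $\sigma=0$ for binary genealogies and $\sigma=1$ for growth or decline. For $j\ge1$ put
\[
a_j(v)=\frac{v^j\pi_j(v)}{j!},\qquad
b_j(v)=(j+\sigma)^\sigma a_{j+\sigma}(v)=\int_0^\infty\chi_j(vx)\,(vx)^\sigma\rho(x)\,\rmd x,
\]
where $\chi_j(x)=x^je^{-x}/j!$. Note that $\sum_ja_j=\phi$. Let $\mathsf B(v)$ be the Hankel matrix $[b_{i+j+1}(v)]_{i,j\ge0}$. By a \emph{signed minor} $H(v)$ we mean a minor of $\mathsf B(v)$ of some order $d$, multiplied by $(-1)^{d-1}$ in the case of decline.

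\begin{lemma}\label{lmoment}
Suppose that, at one point $v>0$, all signed minors are nonnegative. Then $\rho$ satisfies the corresponding condition in Theorem \ref{main}.
\end{lemma}

\begin{proof}
We use two facts. First, if $x^2e^{-u'x}f(x)$ is integrable for some $u'<u$, then the numbers $\int\chi_j(ux)f(x)\rmd x$, $j\ge2$, determine $f$. Indeed, they give the Taylor series at $u$ of the Laplace transform of $x^2f(x)$. Second,
\begin{equation}\label{geom}
\int_0^\infty\chi_j(ux)\,e^{-u(1/y-1)x}\,\rmd x=y^{j+1}/u,\qquad0<y\le1.
\end{equation}

\emph{Binary genealogies and growth.} The matrices $[b_{i+j+1}]$ and $[b_{i+j+2}]$ have nonnegative principal minors, so they are positive semidefinite. By Stieltjes' moment theorem, $b_j=\int y^{j-1}\nu(\rmd y)$ for a positive measure $\nu$ on $[0,\infty)$. Since $b_j=O(j)$, $\nu$ is carried by $[0,1]$. By the two facts,
\[
(vx)^\sigma\rho(x)=v\int_{(0,1]}y^{-2}e^{-v(1/y-1)x}\,\nu(\rmd y),
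\]
which is completely monotone.

\emph{Decline.} The minors of order 2 show that $b_{j+1}/b_j$ decreases to a limit $y_0$, and $y_0\le1$ because $b_j=O(j)$. Define a bilinear form on polynomials by $\langle z^i,z^j\rangle=b_{i+j+1}$. In the characteristic polynomial of any finite section of its matrix, all coefficients after the first are nonpositive. By Descartes' rule there is at most one positive eigenvalue. Since $\langle z^N,z^N\rangle>0$, the form is nonpositive on polynomials orthogonal to $z^N$.

For any polynomial $g$, the polynomial $g-\langle g,z^N\rangle/\langle1,z^N\rangle$ is orthogonal to $z^N$, and it tends to $g-g(y_0)$ as $N\to\infty$. Hence $\langle g,g\rangle\le0$ whenever $g(y_0)=0$. The same holds for the form with matrix $[b_{i+j+2}]$. Applying this to multiples of $z-y_0$ shows that
\[
-(b_{j+2}-2y_0b_{j+1}+y_0^2b_j),\qquad j\ge1,
\]
is a Stieltjes moment sequence. As $b_3>0$, it follows that $y_0>0$.

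Put $u=v/y_0$ and $f(x)=e^{(u-v)x}vx\rho(x)$, so that $\tilde b_j:=b_j/y_0^j=\int\chi_j(ux)f(x)\rmd x$. The differences $\delta_j=\tilde b_{j+1}-\tilde b_j$ are nonnegative, and $\delta_j-\delta_{j+1}$ is a Stieltjes moment sequence. Summing it shows that $\delta_j$ is the moment sequence of a positive measure on $[0,1]$. By \eqref{geom} there is a completely monotone $g$ such that, for $j\ge2$,
\[
\delta_j=\frac1u\int_0^\infty\chi_{j+1}(ux)g(x)\,\rmd x=\int_0^\infty\big(\chi_{j+1}(ux)-\chi_j(ux)\big)G(x)\,\rmd x,
\]
where $G(x)=\int_1^xg$. The integration by parts is valid since $x^3g(x)$ is integrable at zero. So $\int\chi_j(ux)(f-G)\rmd x$ does not depend on $j\ge2$, and by the two facts $f-G$ is constant. Thus $f$ is a Bernstein function. Finally $b=u-v>0$, because $\rho$ is integrable at infinity.
\end{proof}

It remains to find one point $v$ as in Lemma \ref{lmoment}. Formula \eqref{eppf} says that
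\begin{equation}\label{eppfa}
\Gamma(n)\,q_0(\bfn)=\int_0^\infty w_k(v)\prod_{i=1}^ka_{n_i}(v)\,\frac{\rmd v}{v}.
\end{equation}
Apply Theorem \ref{det}, with $c_i+\sigma$ in place of $c_i$. If the law has a genealogy of the kind considered, then for every signed minor $H$ of order $d$ and all $m_1,\dots,m_\ell\ge1$,
\begin{equation}\label{key}
\int_0^\infty w_{d+\ell}(v)\,a_{m_1}(v)\cdots a_{m_\ell}(v)\,H(v)\,\frac{\rmd v}{v}\ge0.
\end{equation}
We choose the extra blocks so as to concentrate this integral. For some $C$ and $J$, and for all $j$ and $r>0$,
\begin{equation}\label{dom}
|H|\le C\phi^{d-1}\sum_{j\le J}a_j,\qquad\int_0^\infty a_j(v)\,\psi(v)^{-r-1}\,\frac{\rmd v}{v}<\infty.
\end{equation}
The second bound is the case $k=1$ of \eqref{eppfa}. These bounds allow us to sum \eqref{key} over any of the $m_i$, which replaces $a_{m_i}$ by $\phi$. Below we write $y=\phi/\psi$, which increases strictly from 0 to 1, and $h=H/\psi^d$, which is bounded and continuous.

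\begin{proof}[Proof of necessity in Theorem \ref{main}]
Take $\ell=\lfloor r\rfloor$ and sum over all the $m_i$ in \eqref{key}. This gives
\[
\int_0^\infty\big(y(1-y)\big)^{\ell-1}\cdot y(1-y)^{1+r-\ell}\,h\,\frac{\rmd v}{v}\ge0.
\]
The factor $y(1-y)^{1+r-\ell}$ lies between $y(1-y)^2$ and $1-y$, and $\int(1-y)|h|\,\rmd v/v<\infty$ by \eqref{dom}. Let $v_*$ solve $y(v_*)=1/2$. If $h(v_*)<0$, then a neighbourhood of $v_*$ makes a negative contribution which is exponentially larger than the rest as $r\to\infty$. This is impossible, so $H(v_*)\ge0$ for every signed minor. Apply Lemma \ref{lmoment}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{single}]
(a) For $0<\varepsilon<1$, thinning a Poisson variable gives
\[
b_j(\varepsilon v)=\varepsilon^\sigma\sum_{N\ge j}\binom Nj\varepsilon^j(1-\varepsilon)^{N-j}\,b_N(v).
\]
Since $\sum_{c+c'=N-1}\binom ci\binom{c'}j=\binom N{i+j+1}$, this says that
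\[
\mathsf B(\varepsilon v)=\varepsilon^{1+\sigma}R\,\mathsf B(v)R^{\mathsf T},\qquad
R_{ic}=\binom ci\varepsilon^i(1-\varepsilon)^{c-i}.
\]
All minors of $R$ are nonnegative, since it is Pascal's matrix with rows and columns rescaled. By the Cauchy-Binet formula, $H(\varepsilon v)$ is a series of signed minors of $\mathsf B(v)$ of the same order, with nonnegative coefficients free of $v$. The series of absolute values is at most the corresponding permanent of $\mathsf B(\varepsilon v)$. By \eqref{dom} we may integrate term by term, and obtain
\[
\int_0^\infty e^{-\phi(v)}\phi(v)^\ell\,H(\varepsilon v)\,\frac{\rmd v}{v}\ge0.
\]
For large $\ell$ choose $\varepsilon=1/v_\ell$, where $\phi(v_\ell)=\ell$. With $g_\ell(u)=\phi(uv_\ell)/\ell$, the inequality becomes
\begin{equation}\label{poisloc}
\int_0^\infty\big(g_\ell(u)e^{1-g_\ell(u)}\big)^\ell\,H(u)\,\frac{\rmd u}{u}\ge0.
\end{equation}

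Suppose $H(1)<0$, so that $H\le-c<0$ on an interval $I$ around 1. Concavity gives $|g_\ell(u)-1|\le|u-1|$, so $I$ contributes at most $-c'\ell^{-1/2}$ to \eqref{poisloc}, with $c'>0$. The increasing functions $g_\ell$ converge to $u^\alpha$, so outside $I$ we have $g_\ell e^{1-g_\ell}\le\kappa<1$ for large $\ell$. Also $\int_0^1|H|\,\rmd u/u<\infty$. For $u\ge1$ we have $|H(u)|\le Cu^d$, and $g_\ell(u)\ge u^{\alpha/2}/2$ by Potter's bounds \citep[Theorem 1.5.6]{BGT1987}. So the complement of $I$ contributes $O(\kappa^{\ell-1})$, contradicting \eqref{poisloc}. Lemma \ref{lmoment} therefore applies at $v=1$.

(b) Put $f_j=a_j/\psi$. For $0\le z<1$, as $v\to\infty$,
\[
\sum_{j\ge1}f_j(v)z^j=1-\frac{\psi((1-z)v)}{\psi(v)}\longrightarrow1-(1-z)^\alpha=:\sum_{j\ge1}\kappa_jz^j.
\]
Hence $f_j(v)\to\kappa_j$. We claim that $f_j(v)>\kappa_j$ for some $j$ and $v$. If $\alpha$ is 0 or 1, this holds since $\kappa_2=0$.

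Let $0<\alpha<1$ and suppose the claim is false. For $j=1$ we get $v\psi'(v)\le\alpha\psi(v)$, so $v^{-\alpha}\psi(v)$ decreases to some $C\ge0$. Next, $(j/x)a_j(j/x)=\EE\rho(x\Gamma_{j+1}/j)$, where $\Gamma_{j+1}$ is Gamma$(j+1,1)$. Also $\kappa_j\sim\alpha j^{-1-\alpha}/\Gamma(1-\alpha)$. At each Lebesgue point $x$ of $\rho$ we therefore have
\[
\rho(x)\le\liminf_{j\to\infty}\frac jx\,a_j(j/x)\le\lim_{j\to\infty}\frac jx\,\kappa_j\psi(j/x)=C\rho_\alpha(x).
\]
In particular $C>0$. Moreover
\begin{equation}\label{deficit}
Cv^\alpha\le\psi(v)=Cv^\alpha+1-\int_0^\infty(1-e^{-vx})\big(C\rho_\alpha(x)-\rho(x)\big)\rmd x.
\end{equation}
Letting $v\to\infty$ gives \eqref{near}, contrary to hypothesis. This proves the claim.

Fix such a $j$. Since $f_j(0+)=0$, the function $f_j$ attains its maximum on a compact subset of $(0,\infty)$, and is bounded away from that maximum near $0$ and $\infty$. The measures $f_j^\ell\psi^{-r}\rmd v/v$, $\ell\ge1$, are finite by \eqref{dom}. After normalisation they converge, along a subsequence, to a probability measure $\nu$ with compact support. In \eqref{key} take $\ell$ blocks of size $j$, and sum over the sizes of $\ell'$ further blocks. Letting $\ell\to\infty$ gives $\int y^{\ell'}h\,\rmd\nu\ge0$ for every $\ell'$. Letting $\ell'\to\infty$ then gives $h(v_*)\ge0$, where $v_*$ is the largest point in the support of $\nu$. This point does not depend on $H$, so Lemma \ref{lmoment} applies.
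\end{proof}

\begin{proof}[Proof of Theorem \ref{analytic}]
The Palm calculation behind \eqref{eppf} is valid for the exponents $1\pm\rmi\xi$, by absolute convergence. It gives
\[
\EE\sum_{i\ne j}P_i^{1+\rmi\xi}P_j^{1-\rmi\xi}=\int_0^\infty v\,w_2(v)\,|\pi_{1+\rmi\xi}(v)|^2\,\rmd v.
\]
By Stirling's formula $e^{|\xi|}|\Gamma(2+\rmi\xi)|$ is integrable. Proposition \ref{fourier} and Tonelli's theorem then show that $\int e^{|\xi|}|\pi_{1+\rmi\xi}(v)|^2\rmd\xi<\infty$ for almost every $v$. Fix such a $v$. The function $\xi\mapsto\pi_{1+\rmi\xi}(v)$ is the Fourier transform of the integrable function $u\mapsto\exp(2u-ve^u)\rho(e^u)$. By the Cauchy-Schwarz inequality and Fourier inversion, the latter agrees almost everywhere with a function analytic in the strip $|{\rm Im}\,u|<1/2$. So $\rho$ is real-analytic. A nonzero density of bounded support, such as $\rho_R$, is not.
\end{proof}

\begin{proof}[Proof of Proposition \ref{example}]
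Fix $0<\alpha<1$ and $\varepsilon=3^{-3-r}$. Let $g$ equal 1 on $(0,1]\cup(2,3]$, equal $-\varepsilon$ on $(1,2]$, and vanish on $(3,\infty)$. Define $\rho$ by \eqref{rep}, using the signed density $\mu(s)=cs^{-\alpha}g(s)$ with $c>0$.

Since $e^{-x/s}$ increases in $s$ and $\varepsilon<1/27$, the integral over $(2,3]$ outweighs that over $(1,2]$. So $\rho>0$. By uniqueness of Laplace transforms, $\rho$ is not completely monotone. Replacing $g$ by 1 gives a density $C\rho_\alpha\ge\rho$, and the difference has mass $c\int(1-g(s))s^{-1-\alpha}\rmd s$. Choose $c$ so that this is at most 1. Then $\rho$ is nearly stable, and the identity in \eqref{deficit} shows that $v^\alpha/\psi(v)$ is nondecreasing.

Substituting $y=vs/(1+vs)$ in \eqref{reppi}, and using \eqref{eppfa}, we get
\[
\Gamma(n)\,q_0(\bfn)=\int_{(0,1)^k}\lambda(y)\prod_{i=1}^ky_i^{n_i-1}\,\rmd y,\qquad
\lambda(y)=\int_0^\infty w_k(v)\prod_{i=1}^k\mu(u_i/v)\,\frac{\rmd v}{v},
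\]
where $u_i=y_i/(1-y_i)$. The integrals converge absolutely, since $|g|\le1$ and $\psi(v)\ge\max(1,Cv^\alpha)$. Up to a positive factor, $\lambda(y)$ equals
\[
\int_0^\infty\Big(\frac{v^\alpha}{\psi(v)}\Big)^{r+k}\prod_{i=1}^kg(u_i/v)\,\frac{\rmd v}{v^{1+\alpha r}}.
\]
Put $u=\max_iu_i$. The product is 1 for $v\ge u$, is 0 for $v<u/3$, and is at least $-\varepsilon$ in between. So the integral is at least
\[
\Big(\frac{u^\alpha}{\psi(u)}\Big)^{r+k}\frac{u^{-\alpha r}}{\alpha r}\big(1-\varepsilon(3^{\alpha r}-1)\big)>0.
\]
Thus $\Lambda=\lambda(y)\,\rmd y\,\rmd t/\Gamma(n)$ is a positive measure on $(0,1)^k\times(0,1)^{n-k}$ which satisfies \eqref{Lam}. Lemma \ref{lrep} completes the proof.
\end{proof}

\end{document}
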